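# The Price of Markovianity for Lower Expectations of Submodular Inferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare imprecise Markov chains under complete independence and under epistemic irrelevance, for inferences that are monotone and submodular in the visited time–state pairs. Suppose that there are $N$ states, that the horizon is $n$, that the rows are separately specified, and that the maximum of the inference exceeds its epistemic lower expectation by a factor at most polynomial in $n$. We prove that, for every fixed $\varepsilon>0$, the two lower expectations then differ by a factor of at most $n^\varepsilon(\log 4nN)^{O(1)}$. Under the same conditions, the worst-case factor is $n^{o(1)}$ if and only if $\log N=n^{o(1)}$. If submodularity is weakened to subadditivity, the factor can be of order $\sqrt n$ with only $n$ states.

## 1 INTRODUCTION

An imprecise Markov chain describes a system whose transition probabilities are only known to lie in given sets [Hermans and Škulj, 2014]. Under *complete independence*, it consists of the Markov chains that respect these sets. Under *epistemic irrelevance* [De Cooman and Hermans, 2008], it also contains the processes that select their transition probabilities on the basis of the whole past. The difference between the two models measures how much a conclusion owes to the Markov assumption.

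For several inferences there is no difference. Mauá et al. [2013] show this for predictive inferences in hidden Markov models, and Krak et al. [2019] for hitting times and probabilities. De Bock et al. [2021] establish it for all inferences with a sum-product decomposition and non-negative multipliers. In stochastic control, Pestien and Wang [1993] study the corresponding question of which finite-stage rewards can be optimised by Markov strategies.

Exact agreement is fragile, however. The indicator of hitting a set has a sum-product decomposition, but the number of sets that are hit, out of a given collection, in general does not. Such counts belong to the large class of monotone submodular inferences. For that class, the sum-product results only imply that the two models agree up to a factor equal to the horizon $n$. Submodular objectives have also been studied for Markov decision processes: Prajapat et al. [2024] consider both Markov and history-dependent policies, and Rohwedder and Zenklusen [2026] give an $O(n^\varepsilon)$-approximation algorithm. That work concerns maximisation. Lower expectations require minimisation, where a process gains by remembering what it has visited and returning there. We know of no earlier general bound below $n$ for this case.

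Our main contribution is to replace $n$ by $n^\varepsilon(\log 4nN)^{O(1)}$, for every fixed $\varepsilon>0$, where $N$ is the number of states. This requires separately specified rows, and a ratio between the maximum of the inference and its epistemic lower expectation that is polynomial in $n$. Without the second condition, the bound holds up to a small additive error. We also show that every stochastic process has a mixture of Markov chains with the same two-step marginals that satisfies the additive-error bound for all monotone submodular inferences simultaneously. Two constructions show that neither the dependence on $N$ nor submodularity can be dispensed with. These are comparison theorems; we do not provide an efficient algorithm.

## 2 IMPRECISE MARKOV CHAINS

### 2.1 TWO SETS OF PROCESSES

Let $\mathscr X$ be a state space with $N$ elements and let $n$ be a finite horizon. A stochastic process $P$ is given by an initial probability mass function $p_\square$ and, for every history $x_{1:t}$ with $1\le t<n$, a mass function $p_{x_{1:t}}$ for the next state. We write $E_P$ for its expectation. The process is a Markov chain if $p_{x_{1:t}}$ depends only on $t$ and $x_t$.

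An imprecise Markov chain is specified by a non-empty set $\mathscr M_\square$ of initial mass functions and non-empty sets $\mathscr T_t$ of transition matrices. We assume throughout that the rows are *separately specified*. This means that $\mathscr T_t$ consists of all matrices whose row $x$ belongs to a given set $\mathscr T_t(x)$, for every $x\in\mathscr X$.

The set $\mathscr P^{\mathrm{EI}}$ contains all processes with $p_\square\in\mathscr M_\square$ and $p_{x_{1:t}}\in\mathscr T_t(x_t)$ for all histories, and $\mathscr P^{\mathrm M}$ contains the Markov chains among them. For a *gamble* $f\colon\mathscr X^n\to\mathbb R$, the lower expectations $\underline E^{\mathrm{EI}}(f)$ and $\underline E^{\mathrm M}(f)$ are the infima of $E_P(f)$ over these two sets. Hence $\underline E^{\mathrm{EI}}\le\underline E^{\mathrm M}$.

### 2.2 SUBMODULAR INFERENCES

We identify a history $x_{1:t}$ with the set $\{(1,x_1),\dots,(t,x_t)\}$. Let $F$ be a real function on the subsets of $\{1,\dots,n\}\times\mathscr X$ with $F(\emptyset)=0$. It is *monotone submodular* if
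$$0\le F(I'\cup J)-F(I')\le F(I\cup J)-F(I)\quad\text{for all }J\text{ and all }I\subseteq I'.$$
We then call $f(x_{1:n}):=F(x_{1:n})$ a *submodular gamble*. A *pure sum* is a gamble of the form $g(x_{1:n})=\sum_{t=2}^n g_t(x_{t-1},x_t)$, with terms of arbitrary sign.

A submodular gamble satisfies $f\le\sum_tF(\{(t,x_t)\})\le nf$. The two models agree on the sum in the middle [De Bock et al., 2021, Thm. 1], which gives the bound $\underline E^{\mathrm M}(f)\le n\underline E^{\mathrm{EI}}(f)$ mentioned above.

**Example 1.** *An infectious traveller moves between $N$ locations. Let $G(t,x)$ be the set of people at location $x$ at time $t$. The number $|\bigcup_tG(t,x_t)|$ of people who are ever exposed is a submodular gamble. A traveller who remembers the past can keep it small by seeking out people who were exposed before. A Markovian traveller can only use the time and the current location.* ◇

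## 3 PLANS WITH CACHES

In Section 4, we will express a submodular gamble as the cost of reloading a few small caches. The present section shows how to remove the dependence on the history from problems of that form.

### 3.1 SYSTEMS AND POTENTIALS

A *system* with $m$ families and depth $d\ge1$ has a finite set of nodes, divided into non-empty layers $0,\dots,d$. Every node outside the last layer has a finite non-empty set of actions. An action $a$ has a probability mass function on the next layer, with expectation $E_a$. It also has a real cost $c(a)$ and, for every family $i\in\{1,\dots,m\}$, a set $\Lambda_i(a)$ of *labels*. For an integer $L\ge2$, the system has *size at most $L$* if it has at most $2^L$ nodes and at most $2^L$ labels.

Fix a *capacity* $K$ that is at least every $|\Lambda_i(a)|$, and positive *prices* $w=(w_1,\dots,w_m)$. Let $|w|:=\sum_iw_i$ and $\|w\|:=\max_iw_i$, both zero if $m=0$. A cache vector $\gamma=(\gamma_1,\dots,\gamma_m)$ consists of sets of at most $K$ labels. Reloading it to $\gamma'$ costs $r(\gamma,\gamma'):=\sum_{i\colon\gamma_i\ne\gamma_i'}w_i$.

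A *move* from $(v,\gamma)$ selects an action $a$ of $v$ and a cache vector $\gamma'$ with $\Lambda_i(a)\subseteq\gamma_i'$ for all $i$. It pays $c(a)+r(\gamma,\gamma')$. For a function $\Phi$ of nodes and cache vectors, and $v$ outside the last layer, let
$$\mathsf M\Phi(v,\gamma):=\min_{(a,\gamma')}\big[c(a)+r(\gamma,\gamma')+E_a\Phi(\cdot,\gamma')\big].$$
A move that attains this minimum is *greedy* for $\Phi$. By the triangle inequality for $r$,
$$|\mathsf M\Phi(v,\gamma)-\mathsf M\Phi(v,\gamma')|\le r(\gamma,\gamma').\tag{1}$$

A *plan* from $v$ chooses its initial caches for free and then makes moves. These may depend on the whole past and on private randomness, and so may stopping times. We write $V_t$ and $\gamma^t$ for the node and the caches on arrival in layer $t$, and $\pi_t$ for the amount paid until then.

We will repeatedly use two facts about the process $\pi_t+\Phi(V_t,\gamma^t)$. As long as $\Phi\le\mathsf M\Phi$, it is a submartingale under every plan. As long as $\mathsf M\Phi\le\Phi$, it is a supermartingale under greedy moves.

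**Definition 1.** *A function $\Psi$ on the nodes is $(K,w,s)$-feasible if from every node $v$ there is a plan such that*
$$E\big[\pi_\tau+\Psi(V_\tau)\big]\le\Psi(v)+s\quad\text{for every stopping time }\tau.$$

Feasibility is preserved if $K$ or $s$ increases, or if the prices decrease.

**Lemma 1.** *(i) If $\mathsf M\Phi\le\Phi$ and $\Psi\le\Phi\le\Psi+s$, then $\Psi$ is $(K,w,s)$-feasible.*

*(ii) If $\Psi$ is $(K,w,s)$-feasible, then there is a $\Phi$ with $\Psi\le\Phi\le\Psi+s+2|w|$ that equals $\Psi$ on the last layer and satisfies $\Phi(v,\gamma)=e(v)+\mathsf M\Phi(v,\gamma)$ elsewhere, with $e(v)\ge0$.*

*Proof.* For (i), use greedy moves. For (ii), define $\Phi$ backwards, with $e(v):=\max\{0,\Psi(v)-\min_\gamma\mathsf M\Phi(v,\gamma)\}$. Then $\Phi\ge\Psi$. On the last layer and wherever $e>0$, we have $\min_\gamma\Phi=\Psi$, so $\Phi\le\Psi+|w|$ by (1).

Run the plan of Definition 1 from $v$, with initial caches $\gamma$, and let $\tau$ be the first time that it meets such a node. Before $\tau$, we have $\Phi=\mathsf M\Phi$. Hence
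$$\Phi(v,\gamma)\le E[\pi_\tau+\Psi(V_\tau)]+|w|\le\Psi(v)+s+|w|.$$
By (1), changing $\gamma$ adds at most $|w|$. □

### 3.2 REMOVING THE HISTORY

An *extension* of a system adds a finite, possibly inhomogeneous Markov chain $(\omega_t)$ that evolves independently of everything else. Its nodes are pairs $(v,\omega)$, with the actions, costs and labels of $v$. We regard functions of $v$ as functions of $(v,\omega)$.

A *policy* $\sigma$ selects one action at every node outside the last layer. A function is feasible *under $\sigma$* if it is feasible after all other actions have been deleted. The caches may then still depend on the past, but the actions may not.

**Proposition 1.** *For every $m\ge0$ and $\varepsilon>0$ there is an integer $C\ge1$ with the following property. Let $\Psi$ be $(K,w,s)$-feasible in a system with $m$ families, depth $d$ and size at most $L$, where $K\le L$. Let $Q:=L^C$. Then $\Psi$ is*
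$$\Big(Q,\ \frac{w}{d^\varepsilon Q},\ s+Q\|w\|\Big)\text{-feasible}$$
*under some policy in an extension of size at most $Q$.*

The idea is to give random priorities to the possible contents of the most expensive cache. A policy guided by these priorities may still pass through many contents. Wherever it does so within a short block of time, we show that some plan can make a profit within that block. On the nodes where such a profit is available, we replace the policy by a recursively constructed one. The profit pays for the replacement.

The proof borrows several standard devices: random perturbations as in Kalai and Vempala [2005], switching to the best of several value functions as in Barreto et al. [2017], the phases of paging [Sleator and Tarjan, 1985], and a randomised form of region growing [Leighton and Rao, 1999].

*Proof.* We use induction on $m$. For $m=0$ there are no caches, so the moves that are greedy for the function in Lemma 1(ii) form a suitable policy.

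Let $m\ge1$. We prove the following claim by a second induction, on $j\ge0$.

> For every $\zeta>0$ there is a $C$ such that, for all integers $B$ with $1\le B\le2^L$ and $d\le B^j$, the conclusion holds with $B^{1+j\zeta}$ in place of $d^\varepsilon$.

This suffices: for $j=\lceil2/\varepsilon\rceil$, $\zeta=1/j$ and $B=\lceil d^{1/j}\rceil$, we have $B^{1+j\zeta}\le4d^\varepsilon$.

If $j=0$, then $d=1$. At every node we select an action that minimises $c(a)+E_a\Psi$, and load its labels for free.

Now let $j\ge1$, and call the system $\mathscr S$. Divide its $d$ moves into at most $B$ consecutive *blocks* of at most $B^{j-1}$ moves. The block of a node is the block of the move that leaves it. After reordering the families and rescaling, $w_1=\|w\|=1$.

**Constants.** Let $Q_1:=L^{C_1}$, where $C_1$ is provided by the proposition for $m-1$ families and exponent $\zeta/j$. Let $C_2$ be provided by the claim for $j-1$. Put
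$$S:=2L^2+2,\qquad\lambda:=\frac1{2S},\qquad\eta:=\frac\lambda8,\qquad J:=\Big\lceil\frac{\ln 2S}\eta\Big\rceil,$$
$$k_1:=L+\Big\lceil\log_2\frac{2S}\eta\Big\rceil,\qquad k_2:=SJk_1,\qquad K_2:=Q_1+Lk_2,\qquad Q_2:=K_2^{C_2},$$
$$b:=\frac\lambda{4L},\qquad z:=\frac b{16},\qquad u:=\frac z{7Q_2}.$$
These numbers and their inverses are bounded by a fixed power of $L$, and $Q_2\ge K_2\ge\max\{Q_1,k_2\}$. We use two reduced price vectors:
$$w'_1:=1,\quad w'_i:=\frac{uw_i}m,\qquad\qquad w''_1:=u,\quad w''_i:=\frac{w'_i}{B^\zeta Q_1}\qquad(i\ge2).$$
Thus $\sum_{i\ge2}w'_i\le u$, $|w''|\le2u$ and $\|w''\|=u$.

**Step 1: priorities.** Call the possible contents of the first cache *tags*. There are at most $(2^L+1)^K\le2^{2L^2}$ of them. Apply Lemma 1(ii) to $\Psi$ with prices $w'$. Write the result as $\Phi(v,\theta,\gamma)$, where $\theta$ is a tag and $\gamma$ lists the other caches. Let
$$U(v,\theta):=\min_\gamma\Phi(v,\theta,\gamma),\qquad\bar U(v):=\min_\theta U(v,\theta).$$
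By (1), $U\le\Phi\le U+u$.

We will choose nested sets of tags $\Theta_0\supseteq\dots\supseteq\Theta_S$, where $\Theta_0$ contains all tags. Given a non-empty $\Theta_k$ with $k<S$, consider a plan from $v$ in $\mathscr S$, with capacity $K_2$ and prices $w''$. Suppose that it runs until a stopping time $T$, no later than the end of the block of $v$, and that at some times $t\le T$ it announces a tag $\theta_t\in\Theta_k$. Put
$$D_t:=\begin{cases}U(V_t,\theta_t)-k\lambda&\text{if a tag is announced at time }t,\\ \bar U(V_t)-\frac12&\text{otherwise.}\end{cases}$$
We call this plan a *$k$-scout from $v$* if it announces at least $k_1$ distinct tags with probability at least $1-\eta$, and
$$E[\pi_\tau+D_\tau]\le\min_{\theta\in\Theta_k}U(v,\theta)-k\lambda+z\quad\text{for all stopping times }\tau\le T.\tag{2}$$

This definition does not involve $\Theta_{k+1}$. For $k=0,1,\dots,S-1$ in turn, fix one $k$-scout from every node that has one. Then form $\Theta_{k+1}$ by retaining each tag of $\Theta_k$ independently with probability $1/2$.

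A fixed scout announces at least $k_1$ distinct tags, none of them retained, with probability at most $2^{-k_1}$. By Markov's inequality, the conditional probability of this event given $\Theta_{k+1}$ exceeds $\eta$ with probability at most $2^{-k_1}/\eta$. Summing over all nodes and all $k$ gives at most $2^LS2^{-k_1}/\eta\le1/2$. Moreover, $\Theta_S\ne\emptyset$ with probability at most $1/4$. We can therefore fix the sets such that $\Theta_S=\emptyset$ and

$$\text{every fixed $k$-scout announces a tag in $\Theta_{k+1}$ with probability at least }1-2\eta.\tag{3}$$

The *rank* of a tag $\theta$ is the largest $k$ with $\theta\in\Theta_k$. Let $\delta_\theta\in[0,\frac12]$ be $\lambda$ times this rank, and put
$$W(v):=\min_\theta\,[U(v,\theta)-\delta_\theta].$$
Then $\bar U-\frac12\le W\le\bar U$, and therefore
$$\Psi-\tfrac12\le W\le\Psi+s+4.\tag{4}$$

**Step 2: a first policy.** Call $\theta$ *active* at $v$ if $U(v,\theta)-\delta_\theta\le W(v)+u$. Form a system $\mathscr S_1$ by keeping only the actions $a$ for which $\Lambda_1(a)$ is contained in an active tag, and then dropping the first family. Let
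$$\Phi_1(v,\gamma):=\min_\theta\,[\Phi(v,\theta,\gamma)-\delta_\theta].$$
Then $W\le\Phi_1\le W+u$, and any minimiser $\theta$ is active.

A greedy move for $\Phi$ from $(v,\theta,\gamma)$ keeps this tag. Indeed, if it changed the tag to $\theta'$, then $\Phi(v,\theta',\gamma)\le\Phi(v,\theta,\gamma)-1$, contradicting the choice of $\theta$. Its action therefore belongs to $\mathscr S_1$, and it shows that $\mathsf M\Phi_1\le\Phi_1$ in $\mathscr S_1$. By Lemma 1(i), $W$ is $(K,(w'_i)_{i\ge2},u)$-feasible in $\mathscr S_1$.

Since $d^{\zeta/j}\le B^\zeta$, the induction on $m$ gives an extension of size at most $Q_1$ and a policy $\sigma$ such that
$$W\text{ is }\big(Q_1,(w''_i)_{i\ge2},2Q_1u\big)\text{-feasible under }\sigma.\tag{5}$$
Let $\mathscr S^*$ be the same extension of $\mathscr S$, with all actions and families restored. At every node $x$ of $\mathscr S^*$ outside the last layer, fix an active tag $\theta(x)$ that contains $\Lambda_1(\sigma(x))$.

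**Step 3: many tags imply a profit.** Fix a block, and use capacity $K_2$ and prices $w''$. Define $Z$ on $\mathscr S$ by $Z:=W$ at the end of the block and, earlier in the block, by
$$Z:=\min\{W,\max\{W-1,\mathsf MZ\}\}.$$
Let $\Gamma(v):=W(v)-\min_\gamma Z(v,\gamma)\in[0,1]$. Call a node *profitable* if $\Gamma\ge\lambda/2$.

Let $x=(v,\omega)$ be a node in this block, and let $k$ be the rank of $\theta(x)$. Follow $\sigma$ from $x$ and record the tags $\theta(V_t)$. Say that the *round from $x$ succeeds* if, at some time before the end of the block, it has met $k_1$ distinct tags of rank $k$ and at most $k_2$ distinct tags in all. We show that

$$\text{if the round from $x$ succeeds with probability at least $1-\eta$, then $x$ is profitable.}\tag{6}$$

Run the plan from (5), treating $(\omega_t)$ as private randomness. Stop at success, at the appearance of a $(k_2+1)$-th tag, or at the end of the block. Announce the tags of rank $k$. Keep the union of the tags met so far in the first cache, which takes at most $k_2$ reloads. Since $D_t\le W(V_t)+u$, we get
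$$E[\pi_\tau+D_\tau]\le W(v)+(2Q_1+k_2+1)u\le W(v)+z.$$
Because $\theta(x)$ is active and has rank $k$,
$$W(v)\le\min_{\theta\in\Theta_k}U(v,\theta)-k\lambda\le W(v)+u.$$
So a $k$-scout from $v$ exists.

Now run the $k$-scout from $v$ that was fixed in Step 1, and let $\gamma$ be its initial caches. Let $\tau$ be the first time at which it announces a tag in $\Theta_{k+1}$, or $Z=W-1$, or $T$ is reached. Before $\tau$ we have $Z>W-1$, and hence $Z\le\mathsf MZ$.

At all times, $Z\le W\le D_t+\frac12$. In each of the first two stopping cases, $Z\le D_\tau-\lambda$. By (3), one of these cases occurs with probability at least $1-2\eta$. Therefore, by (2),
$$Z(v,\gamma)\le E[\pi_\tau+D_\tau]-\lambda+2\eta\le W(v)+u+z-\lambda+2\eta\le W(v)-\frac\lambda2.$$
This proves (6).

Next, follow $\sigma$ from any node until it reaches a profitable node or the end of the block. Divide this run into *phases*, each of which is completed when it has met $k_2$ distinct tags. A completed phase contains at least $Jk_1$ distinct tags of some rank $k$. It therefore contains $J$ successive successful rounds, each starting at the first tag of rank $k$ after the previous round, or after the start of the phase. By (6) and the Markov property, a phase is completed with conditional probability at most $S(1-\eta)^J\le1/2$. Keeping the union of the tags of the current phase in the first cache, we find that

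$$\text{this run needs at most $2k_2$ reloads of the first cache, in expectation.}\tag{7}$$

**Step 4: the recursive problem.** Within the block, let $A_\ell:=\{\Gamma\ge\ell\}$. Let $h_\ell(x)$ be the probability that $\sigma$, started from $x$, visits $A_\ell$ in this block. We use the thresholds $\ell\in\{b,2b,\dots,Lb\}$. For each of them, $A_{\ell+b}$ contains all profitable nodes, and $A_\ell$ contains no node at the end of the block.

Let $\mathscr S_2$ be the part of $\mathscr S^*$ in this block, with $\ell$ added to the nodes as a constant coordinate. Inside $A_\ell$, all actions are allowed. Outside $A_\ell$, only the action of $\sigma$ is allowed. Define $Y$ on $\mathscr S_2$ by $Y:=W$ at the end of the block and $Y:=\max\{W-1,\mathsf MY\}$ before it. By (1), both $Y$ and $Z$ vary by at most $2u$ with the caches. Suppressing $\ell$ in the argument of $Y$, we claim that for all $\gamma$,
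$$Y(x,\gamma)\le W(x)-\frac b2\qquad\text{if }x\in A_{\ell+b},\tag{8}$$
$$Y(x,\gamma)\le W(x)+z-\frac b2h_{\ell+b}(x)\qquad\text{for all }x.\tag{9}$$
We prove both by backward induction. At the end of the block they are immediate.

For (8), start with caches $\gamma$ that minimise $Z(x,\cdot)$. Make greedy moves for $Z$ until the first time $\tau$ at which the node is outside $A_\ell$ or $Y=W-1$. Before $\tau$, we have $Y=\mathsf MY$. We also have $Z\le W-\ell+2u<W$, and hence $\mathsf MZ\le Z$.

If $Y=W-1$ at time $\tau$, then $Y\le Z$ there. Otherwise the node is a later one outside $A_\ell$, and (9) gives $Y\le W+z\le Z+\ell+z$. It follows that
$$Y(x,\gamma)\le Z(x,\gamma)+\ell+z\le W(x)-b+z.$$
Since $z+2u\le b/2$, this proves (8) for all caches.

For (9), by (8) we may assume that $x\notin A_{\ell+b}$. Follow $\sigma$, with the caches from (5) and (7). Stop at the first time $\tau$ at which the node is in $A_{\ell+b}$, or $Y=W-1$, or the block ends. In all three cases, $Y\le W-\frac b2h_{\ell+b}$ at time $\tau$; the first case uses (8). The process $h_{\ell+b}(V_t)$ is a martingale up to $\tau$. Hence, for all $\gamma$,
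$$Y(x,\gamma)\le W(x)+(2Q_1+2k_2+2)u-\frac b2h_{\ell+b}(x),$$
which implies (9).

By Lemma 1(i), $\Psi_2:=\min_\gamma Y$ is $(K_2,w'',2u)$-feasible in $\mathscr S_2$. This system has depth at most $B^{j-1}$ and size at most $K_2$. The induction on $j$ gives an extension and a policy $\sigma_2$ under which $\Psi_2$ is $(Q_2,w''',(Q_2+2)u)$-feasible, where
$$w''':=\frac{w''}{B^{1+(j-1)\zeta}Q_2}.$$

**Step 5: joining the blocks.** Extend $\mathscr S^*$ as follows. At the start of each block, independently draw $\ell=ib$ with probability proportional to $2^i$, for $1\le i\le L$, and start the additional chain used by that block's policy $\sigma_2$. The final policy is $\sigma_2$ in every block. It agrees with $\sigma$ outside $A_\ell$. We show that $W$ is $(Q_2,w''',2)$-feasible under it.

Lemma 1(ii) gives functions $\Phi_\sigma$ for (5) and $\Phi_2$ for $\sigma_2$ such that
$$W\le\Phi_\sigma\le W+z,\qquad\Psi_2\le\Phi_2\le\Psi_2+z.$$
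Call the first visit to $A_\ell$ in a block its *entry*. From any starting node $x_0$, use the following plan and keep track of a *reserve*.

- Before the entry, manage the first cache as in (7) and the others greedily for $\Phi_\sigma$. The reserve is $\Phi_\sigma$.
- From the entry to the end of the block, move greedily for $\Phi_2$. The reserve is $\Phi_2+2z$.

At the end of a block with an entry, the reserve is $W+2z$. This covers both emptying the caches, at a cost of at most $2u\le z$, and returning to $\Phi_\sigma$. By the triangle inequality, the emptying can be absorbed in the next move.

Set aside the reloads of the first cache that are made before entries. Their price is at most $u/B$, so by (7) their total expected cost is at most $2k_2u\le z$. The remaining payments plus the reserve form a supermartingale, except for a jump at each entry. By (9), the jump at an entry node $y$ is at most
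$$\Delta:=4z-\frac b2h_{\ell+b}(y)=\frac b4-\frac b2h_{\ell+b}(y).$$
Put $\Delta:=0$ for a block without an entry. Then $|\Delta|\le b/4$.

Consider a block that begins after the starting time, at a node $x$ of $\mathscr S^*$. Its threshold $\ell$ is independent of $x$ and of the past. We have
$$\sum_{i=1}^L2^ih_{(i+1)b}(x)\ge\frac12\sum_{i=1}^L2^ih_{ib}(x)-1,$$
and $\sum_{i=1}^L2^i\ge2^L\ge B$. Together with $A_{\ell+b}\subseteq A_\ell$ and the Markov property, this gives
$$E[\Delta\mid x,\text{ past}]=\frac b4E\,h_\ell(x)-\frac b2E\,h_{\ell+b}(x)\le\frac b{2B}.$$

Let $\tau$ be any stopping time. Whether a block begins at or before $\tau$ is known one step before that block begins. The expected sum of $\Delta$ over such blocks is therefore at most $b/2$, plus $b/4$ for the block of $x_0$. At most one of these terms belongs to an entry after $\tau$. Hence the expected sum of the jumps up to $\tau$ is at most $b$.

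The reserve starts at no more than $W(x_0)+z$ and is always at least $W-1$. We conclude that
$$E[\pi_\tau+W(V_\tau)]\le W(x_0)+1+2z+b\le W(x_0)+2.$$
By (4), $\Psi$ is therefore $(Q_2,w''',s+7)$-feasible under the final policy. The extension has size at most $Q_2+L$, and
$$w'''\ge\frac{u}{mQ_1Q_2}\cdot\frac{w}{B^{1+j\zeta}}.$$
This proves the claim for a sufficiently large $C$. □

## 4 COMPARISON THEOREMS

We can now state the main results. Say that a Markov chain $M$ is *built from* a process $P$ if it has the same initial mass function and, for all $t<n$ and $x$, its row at time $t$ and state $x$ equals $p_{x_{1:t}}$ for some history with $x_t=x$. Only finitely many Markov chains are built from a given $P$.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $R\ge1$ be an integer and*
$$A:=(nR)^\varepsilon\big(\log_2 4nNR\big)^{C_\varepsilon}.$$
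*For every process $P$, every pure sum $g$ and every submodular gamble $f$ with values in $[0,1]$, there is a Markov chain $M$ built from $P$ such that*
$$E_M\Big(g+\frac fA\Big)\le E_P(g+f)+\frac1R.$$

*Proof.* We first compress the memory of $P$, using the binary decomposition of Fenwick [1994]. Let $D:=\lfloor\log_2n\rfloor+1$, and let $t^-$ be $t$ minus the largest power of two that divides $t$. The sequence $t,t^-,t^{--},\dots$ reaches zero in at most $D$ steps, and the sequence that starts at $t-1$ contains $t^-$. Every time point belongs to at most $D$ of the intervals $(t^-,t]$ with $t\le n$.

For every $t\le n$, every history $h$ of length $t^-$ and every state $x$, independently draw a history $\xi_t(h,x)$ from
$$P(X_{1:t}\in\cdot\mid X_{1:t^-}=h,\ X_t=x).$$
If the condition has probability zero, take any history of length $t$ that starts with $h$ and ends in $x$. Let $\mathscr H_0$ contain only the empty history $\square$, and let
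$$\mathscr H_t:=\{\xi_t(h,x)\colon h\in\mathscr H_{t^-},\ x\in\mathscr X\}.$$
Then $|\mathscr H_t|\le N^D$.

The elements of $\mathscr H_1,\dots,\mathscr H_n$ will be our labels. The *parent* of $h\in\mathscr H_t$ is its prefix $h^-$ of length $t^-$. Its *weight* is $F(h)-F(h^-)\in[0,1]$.

Let $m:=\lceil2/\varepsilon\rceil+1$, $q:=(nR)^{1/(m-1)}$ and $w_i:=q^{1-i}$. Assign each label to the last family $i$ for which $w_i$ is at least its weight. The price of that family is then at most $q$ times the weight, plus $1/(nR)$.

Consider the system with a start node, the nodes $(t,x)$ and an end node. The start node has one action, with mass function $p_\square$, zero cost and no labels. The node $(t,x)$ has one action for each $h\in\mathscr H_t$ that ends in $x$. This action carries $h$ and all its non-empty ancestors as labels. For $t<n$, it has mass function $p_h$ and cost $\kappa\sum_yp_h(y)g_{t+1}(x,y)$, where $\kappa>0$ is fixed below. For $t=n$, it leads to the end node at zero cost.

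In any run of this system, the set of labels that are used is closed under taking non-empty parents, and its union contains the visited pairs $(t,x)$. Add these labels in order of length. By submodularity, each increases $F$ by at most its weight. By monotonicity,
$$f\le\text{total weight of the distinct labels that are used}.\tag{10}$$

Now consider the following plan. Put $H_0:=\square$. On reaching state $X'_t$ at time $t$, use the action $H_t:=\xi_t(H_{t^-},X'_t)$. Averaged over $\xi$, the history $H_t$ has the law of $X_{1:t}$ under $P$. Indeed, by induction $(H_{t-1},X'_t)$ has that law. It has prefix $H_{t^-}$ and is independent of $\xi_t$, and resampling from a conditional law preserves the joint law. In particular, $(X'_{t-1},X'_t)$ has the law of $(X_{t-1},X_t)$, and
$$E\sum_{t=1}^n\big[F(H_t)-F(H_{t^-})\big]=\sum_{t=1}^nE_P\big[F(X_{1:t})-F(X_{1:t^-})\big]\le D\,E_P(f).$$

At time $t$, the only label that was not needed at time $t-1$ is $H_t$. With capacity $D$, the plan therefore needs to reload only the family of $H_t$. So for some outcome of $\xi$, which we now fix, its expected total payment is at most
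$$\beta:=\kappa E_P(g)+qD\,E_P(f)+\frac1R.$$

Place $R$ copies of this system in series, with disjoint labels, identifying each end node with the next start node. The depth is at most $2nR$. The size and the capacity are at most $L:=\lceil(\log_24nNR)^2\rceil$. Let $Q$ be given by Proposition 1 for $m$ families and exponent $\varepsilon/2$, and put $\alpha:=(2nR)^{\varepsilon/2}Q$. Since $Q$ depends neither on the costs nor on $\xi$, we may take
$$\kappa:=qD+1+2m+Q.$$

Define $\Phi:=0$ on the last layer and $\Phi:=\mathsf M\Phi$ elsewhere. By (1) and Lemma 1(i), $\Psi:=\min_\gamma\Phi$ is $(D,w,m)$-feasible. Its value at the first node is at most $R\beta$. Proposition 1 thus gives a policy in an extension, and a plan with capacity $Q$ that follows it, such that
$$E\Big[\kappa\sum_{\text{copies}}g+\frac1\alpha\sum_iw_i\nu_i\Big]\le R\beta+m+Q,$$
where $\nu_i$ counts the reloads of cache $i$. At most $Q(1+\nu_i)$ distinct labels of family $i$ are used. By (10),
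$$E\sum_{\text{copies}}\Big[\kappa g+\frac f{\alpha Q}\Big]\le R\beta+2m+Q.$$

Given the whole path of the extension's additional chain, each copy is a Markov chain built from $P$. For some path and some copy, this Markov chain $M$ satisfies
$$E_M\Big(\kappa g+\frac f{\alpha Q}\Big)\le\kappa E_P(g)+qD\,E_P(f)+\frac{1+2m+Q}R.$$
Divide by $\kappa$. Since $q\le(nR)^{\varepsilon/2}$, we have $\kappa\alpha Q\le A$ for a suitable $C_\varepsilon$. The result follows because $f\ge0$. □

**Corollary 1.** *Consider an imprecise Markov chain with separately specified rows. For $A$, $R$, $g$ and $f$ as in Theorem 1,*
$$\underline E^{\mathrm M}\Big(g+\frac fA\Big)\le\underline E^{\mathrm{EI}}(g+f)+\frac1R.$$
*Moreover, every submodular gamble $f$ with $\max f\le R\,\underline E^{\mathrm{EI}}(f)$ satisfies*
$$\underline E^{\mathrm{EI}}(f)\le\underline E^{\mathrm M}(f)\le2A\,\underline E^{\mathrm{EI}}(f).$$

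*Proof.* Because the rows are separately specified, a Markov chain built from an element of $\mathscr P^{\mathrm{EI}}$ belongs to $\mathscr P^{\mathrm M}$. Taking the infimum over $P$ in Theorem 1 gives the first statement. For the second, the case $f=0$ is trivial. Otherwise, apply the first statement to $g=0$ and $f/\max f$. □

The pure sum $g$ is not rescaled. For $f=0$ and $R\to\infty$, we therefore recover the exact agreement on pure sums that De Bock et al. [2021, Thm. 2] obtained. This feature also yields a version in which a single mixture works for all inferences.

**Theorem 2.** *Let $A$ and $R$ be as in Theorem 1. For every process $P$ there is a mixture $\bar M$ of Markov chains built from $P$ with the following two properties. Every pair $(X_{t-1},X_t)$ has the same law under $\bar M$ as under $P$, and*
$$E_{\bar M}(f)\le A\Big(E_P(f)+\frac1R\Big)$$
*for all submodular gambles $f$ with values in $[0,1]$.*

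*Proof.* The mixtures form a compact convex set and the pairs $(g,f)$ form a convex set, both in finite dimension. The expression
$$E_{\bar M}(g+f/A)-E_P(g+f)$$
is affine in $\bar M$ and in $(g,f)$. Under these conditions, the minimum over $\bar M$ and the supremum over $(g,f)$ can be interchanged [Sion, 1958]. By Theorem 1, some $\bar M$ therefore makes the expression at most $1/R$ for all $(g,f)$.

Taking $f=0$ and arbitrary real multiples of $g$ shows that $E_{\bar M}(g)=E_P(g)$ for all pure sums. This is the first property. Taking $g=0$ gives the second. □

Derman and Strauch [1966] obtain the first property with a single Markov chain, whose rows are averages of those of $P$. Their construction does not have the second.

**Example 2.** *Let the traveller of Example 1 alternate between a station and $n$ sites. Under $P$, one site is chosen uniformly at random and revisited on every trip. The Markov chain with the same two-step marginals visits a number of sites of order $n$. The uniform mixture of the chains that always choose one fixed site has the same marginals, and visits only one.* ◇

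## 5 SPECIAL CASES AND LIMITS

### 5.1 INFERENCES THAT ARE COVERED

After scaling to $[0,1]$, the following inferences fall under Theorems 1 and 2.

**Hitting events.** The indicator of visiting a given set of time–state pairs is a submodular gamble. The mixture in Theorem 2 thus bounds the hitting probabilities of all such sets at once, up to the factor $A$ and the additive term $A/R$.

**Coverage.** Non-negative combinations of these indicators are submodular gambles too. This includes Example 1 and the number of distinct visited states. The latter lies between $1$ and $n$, so the multiplicative bound of Corollary 1 applies to it with $R=n$.

**Diminishing costs.** Let $\varphi$ be concave and non-decreasing with $\varphi(0)=0$, and let $f_t\ge0$. Then $\varphi(\sum_tf_t(x_t))$ is a submodular gamble, as is any sum of such terms. So are the rank of a set of vectors attached to the visited pairs, and the joint entropy of finitely-valued random variables attached to them.

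### 5.2 THE NUMBER OF STATES MATTERS

**Proposition 2.** *For every $d\ge1$, there is an imprecise Markov chain with separately specified rows, $N=2^{d+1}-1$ and $n=2d+1$, and a submodular gamble $f\le d+1$, such that $\underline E^{\mathrm{EI}}(f)=1$ and $\underline E^{\mathrm M}(f)\ge1+d/2$.*

*Proof.* The states are the binary strings of length at most $d$. Call those of length $d$ *full*. Let $X_1$ be a uniformly random full string. For $k=1,\dots,d$, the state $X_{2k}$ is the prefix of $X_{2k-1}$ of length $d-k$, and $X_{2k+1}$ may have any distribution on the full extensions of $X_{2k}$. Rows that cannot be reached are arbitrary. Let $f$ count the distinct full strings that are visited.

Always returning to $X_1$ gives $f=1$, the least possible value. Now consider a Markov chain. All full strings before time $2k$ share their first $d-k+1$ bits with $X_1$. Given $X_{2k}$, the last of these bits is uniform, and $X_{2k+1}$ is independent of it. So $X_{2k+1}$ is new with probability at least $1/2$. □

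**Corollary 2.** *Fix $c\ge1$ and a sequence $N_n\ge2$. Let $G_n$ be the supremum of $\underline E^{\mathrm M}(f)/\underline E^{\mathrm{EI}}(f)$ over all imprecise Markov chains with separately specified rows, horizon $n$ and at most $N_n$ states, and all submodular gambles with $0<\max f\le n^c\underline E^{\mathrm{EI}}(f)$. Then $G_n=n^{o(1)}$ if and only if $\log N_n=n^{o(1)}$.*

*Proof.* For sufficiency, use Corollary 1 with $R=\lceil n^c\rceil$ and arbitrarily small $\varepsilon$. For necessity, use Proposition 2 with $d=\min\{\lfloor(n-1)/2\rfloor,\lfloor\log_2N_n\rfloor-1\}$ whenever this is positive, and pad the horizon with idle steps. □

### 5.3 SUBMODULARITY MATTERS

A set function is *subadditive* if $F(I\cup J)\le F(I)+F(J)$. The elementary factor $n$ of Section 2.2 needs only monotonicity and subadditivity. Corollary 1 fails for this larger class.

**Proposition 3.** *For every $d\ge1$, there is an imprecise Markov chain with separately specified rows and $N=n=2^{d+1}-1$, and a gamble $f\le n$ induced by a monotone subadditive $F$, such that $\underline E^{\mathrm{EI}}(f)=1$ and $\underline E^{\mathrm M}(f)\ge2^{d/2}$.*

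*Proof.* Use the states of Proposition 2, with $X_1$ a uniformly random full string. Index the odd times by the strings $i\in\{0,1\}^d$, in lexicographic order. Suppose that two consecutive indices have a longest common prefix of length $j$. At the even time between them, the state is cut down to its first $j$ bits. It is then extended to a full string. Bit $j+1$ may have any distribution, and the later bits are uniform and independent of everything else.

Call an assignment of full strings to the odd times *consistent* if, for every $j<d$, bit $j+1$ of the string depends only on the first $j$ bits of the index. Let $F(I)$ be the least number of consistent assignments that cover all pairs in $I$ with an odd time and a full string. This function is monotone and subadditive, and $1\le f\le2^d$ on all possible paths. The process that always restores bit $j+1$ to its previous value has $f=1$.

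Now consider a Markov chain, and an index prefix $a$ of length $j<d$. Bit $j+1$ of the state is constant on the indices that start with $a0$, and on those that start with $a1$. Let $\beta_a$ indicate that these two values differ. Given the shortened state between the two halves, the first value is uniform and the second is independent of it. Hence $E\beta_a=1/2$.

Let $\chi_a$ be the value of $F$ on the part of the path whose indices start with $a$. Monotonicity gives $\chi_a\ge(\chi_{a0}+\chi_{a1})/2$. If $\beta_a=1$, no consistent assignment meets both halves, so $\chi_a\ge\chi_{a0}+\chi_{a1}$. Iterating gives
$$f\ge2^{-d}\sum_{i\in\{0,1\}^d}2^{\sum_a\beta_a},$$
where $a$ ranges over the $d$ proper prefixes of $i$. By Jensen's inequality, $E(f)\ge2^{d/2}$. □

## 6 CONCLUSION

The Markov assumption has a limited effect on lower expectations far beyond the sum-product class. Consider separately specified rows and a submodular gamble whose maximum is within a factor polynomial in $n$ of its epistemic lower expectation. The assumption then costs a factor $n^{o(1)}$ whenever the number of states is $2^{n^{o(1)}}$, and this condition on the number of states is necessary in the worst case.

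Three questions remain open. First, can $n^\varepsilon$ be replaced by a power of $\log n$? Our lower bound is only logarithmic for polynomially many states, and our constant $C_\varepsilon$ grows quickly as $\varepsilon$ decreases. Second, can the dependence on $R$ be removed? This would give a multiplicative comparison for exponentially rare costs as well. Third, which subclasses allow efficient computation? Some restriction is needed for accurate algorithms, because our lower expectations include the minimum label path problem, which has no polynomial-time polylogarithmic approximation unless $\mathrm P=\mathrm{NP}$ [Hassin et al., 2007].
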